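# Extended ν-SVM with Equal Class Means and the Square-Root Barrier in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended ν-support vector classification (Eν-SVC) minimizes a conditional value-at-risk over the unit sphere. We ask how well this non-convex problem can be solved in polynomial time when the two classes have equal sizes and equal means. For fixed ν and $m$ samples that affinely span $\mathbb{R}^n$, we give an algorithm with approximation ratio $O((m-n)^{1/4})$. We prove that the exponent $1/4$ is optimal unless $k$-Clique has a randomized fixed-parameter algorithm.

The lower bound comes from a sharp threshold for null spaces. A matrix with an $s$-sparse null vector can be distinguished in polynomial time from one whose null vectors all satisfy $\|z\|_1\ge\lambda\|z\|_2$, provided that $s<\lambda^2$ and $s/\lambda$ is bounded. Under the same hypothesis, this becomes impossible once $s/\lambda$ may grow at any computable rate. It follows that the square-root barrier in verifying sparse recovery is inherent in the worst case. Among matrices with $r$ rows, those that recover all signals of sparsity below $r/(4\log^2 r)$ cannot be efficiently distinguished from those that annihilate a signal of sparsity $\sqrt r$.

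## 1. Introduction

ν-support vector classification (ν-SVC) controls the soft margin through a parameter ν (Schölkopf et al., 2000). When the classes overlap and ν is small, its solution is the zero vector. Perez-Cruz et al. (2003) avoided this by fixing the norm of the weight vector, which gives Eν-SVC. Takeda and Sugiyama (2008) identified the Eν-SVC objective with the *conditional value-at-risk* (CVaR) of the margin errors. They also gave a local search and a global cutting plane method, both of which stop after finitely many steps. Their step bounds count faces of the feasible set and can be exponential.

This leaves the question of what can be guaranteed in polynomial time. We study it for classes with equal means, where the problem is non-convex for every ν. In this case Eν-SVC is equivalent, up to constant factors, to minimizing an $\ell_1$ norm over a Euclidean sphere in a subspace.

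The same minimization is at the center of a well-known difficulty in compressed sensing. A random matrix with $r$ rows allows recovery of signals with almost $r$ non-zero entries, but the standard linear and semidefinite tests verify recovery only up to about $\sqrt r$ entries (Juditsky & Nemirovski, 2011; d'Aspremont & El Ghaoui, 2011). This is the *square-root barrier*.

Two kinds of hardness results are related to it.

- **Worst-case results.** Exact verification of the null space property is hard (Tillmann & Pfetsch, 2014). Hardness of approximation is known for restricted isometry parameters (Natarajan & Wu, 2014; Weed, 2018) and for the sparsest vector in a real subspace (Bhattiprolu et al., 2025). Closest to our subject, Bhattiprolu (2026) proved it for the $\ell_1/\ell_2$ distortion of a subspace. To our knowledge, none of these results locates the square-root threshold.
- **Average-case results.** For the restricted isometry property, the threshold is supported by a planted subgraph assumption (Wang et al., 2016) and by bounds against low-degree tests (Ding et al., 2021).

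In this paper, we derive the barrier for null spaces from a standard worst-case hypothesis, and use it to determine the approximation exponent of Eν-SVC with equal class means as a function of $m-n$.

Section 2 reviews Eν-SVC and states our assumptions. Section 3 contains the main theorem, its consequences and the construction behind it. Section 4 gives the matching algorithm, and Section 5 lists what remains open. Complete proofs are in the Appendix.

## 2. Extended ν-Support Vector Classification

In this section, we formulate the problem and state the complexity hypothesis. We write $[d]=\{1,\dots,d\}$, and logarithms are natural.

### 2.1. Eν-SVC and CVaR

Let $(x_i,y_i)\in\mathbb{Q}^n\times\{\pm1\}$, $i\in[m]$, be training samples, and fix a rational $\nu\in(0,1)$. Eν-SVC is the problem

$$\min_{w,b,\xi,\rho}\ -\nu\rho+\frac1m\sum_{i=1}^m\xi_i\quad\text{s.t.}\quad y_i(\langle w,x_i\rangle+b)\ge\rho-\xi_i,\ \ \xi_i\ge0,\ \ \|w\|_2=1. \tag{1}$$

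Put $f_i=-y_i(\langle w,x_i\rangle+b)$. By linear programming duality, the minimum over $(\xi,\rho)$ for fixed $(w,b)$ is $\nu\,\phi(w,b)$, where

$$\phi(w,b):=\max\Big\{\sum_i q_if_i\ :\ 0\le q_i\le\frac1{\nu m},\ \sum_iq_i=1\Big\}. \tag{2}$$

For a unit vector $w$, this is the CVaR of the margin errors (Takeda & Sugiyama, 2008). Let $\phi^*$ be its minimum over unit $w$ and real $b$. An algorithm has *approximation ratio* $\gamma$ if it returns $(w,b)$ with $w\neq0$ and $\phi(w,b)/\|w\|_2\le\gamma\phi^*$.

### 2.2. Equal Class Means

We say that the data have *equal class means* if the two classes have the same size and the same mean, and the $x_i$ affinely span $\mathbb{R}^n$. A translation changes only $b$, so we take the common mean to be the origin. The matrix $X\in\mathbb{Q}^{m\times n}$ with rows $x_i^\top$ then has rank $n$.

### 2.3. Complexity Hypothesis

Our lower bounds assume the randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$.

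**Hypothesis 1** *There is no bounded-error randomized algorithm that decides whether a graph with vertex set $V$ has a clique of size $k$ in time $f(k)|V|^{O(1)}$ for a computable function $f$.*

This follows from the randomized exponential time hypothesis (see Chen et al., 2006).

## 3. Limits of Polynomial-Time Optimization

In this section, we relate Eν-SVC to a problem about null spaces and determine when that problem is tractable.

### 3.1. Eν-SVC as $\ell_1$ Minimization

**Lemma 2** *Suppose that the data have equal class means. Then, for all $w$ and $b$,*

$$\phi(w,b)\ge\frac{1-\nu}{4m}\|Xw\|_1\qquad\text{and}\qquad\phi(w,0)\le\frac1{2\nu m}\|Xw\|_1 .$$

Thus $\phi^*>0$ for every ν, so we are always in the non-convex case of Takeda and Sugiyama (2008). If the data are whitened, $\phi^*$ is determined up to constants by the smallest value of $\|z\|_1/\|z\|_2$ on the range of $X$. This range is the null space of a matrix with $m-n$ rows.

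### 3.2. The Square-Root Barrier

The *null space problem* has as input a matrix $A\in\mathbb{Z}^{r\times M}$, a positive integer $s$ and a rational $\lambda>\sqrt s$. The task is to distinguish two cases.

- **Sparse case:** $\ker A$ contains a non-zero vector with at most $s$ non-zero entries.
- **Spread case:** every $z\in\ker A$ satisfies $\|z\|_1\ge\lambda\|z\|_2$.

The cases are disjoint by the Cauchy–Schwarz inequality. The following test is a standard extension of the linear programming test of Juditsky and Nemirovski (2011).

**Lemma 3** *The null space problem can be solved by at most $(2M)^t$ linear programs, where $t=\lfloor s^2/\lambda^2\rfloor+1$.*

This takes polynomial time when $s=O(\lambda)$, although the problem makes sense for $s$ up to $\lambda^2$. Our main theorem says that the tractable range cannot be enlarged.

**Theorem 4** *Assume Hypothesis 1, and let $\omega:\mathbb{N}\to\mathbb{N}$ be computable, non-decreasing and unbounded. Then no randomized polynomial-time algorithm solves the null space problem on all inputs with*

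$$s\le\omega(r)\,\lambda .$$

*This remains true if we also require that the first row of $A$ consists of ones and that*

$$s\le\sqrt r,\qquad \lambda\ge\frac1{\omega(r)}\sqrt{\frac r{\log r}},\qquad M\le r^{\omega(r)} .$$

Any $r+1$ columns are linearly dependent, so the spread case forces $\lambda\le\sqrt{r+1}$ when $M>r$. The spread instances in Theorem 4 are therefore almost as well spread as a null space can be.

We say that $A$ *recovers* $x$ if $x$ is the unique minimizer of $\|x'\|_1$ subject to $Ax'=Ax$. Spread null spaces imply recovery (Kashin & Temlyakov, 2007), which gives the following corollary.

**Corollary 5** *Assume Hypothesis 1. No randomized polynomial-time algorithm distinguishes the following two kinds of integer matrices with $r$ rows, for all sufficiently large $r$:*

1. *$A$ recovers every vector with fewer than $r/(4\log^2r)$ non-zero entries;*
2. *$Az=0$ for some $z\ne0$ with at most $\sqrt r$ non-zero entries.*

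For a matrix of the second kind, every decoder fails at sparsity $\sqrt r$. Hence any efficiently checkable sufficient condition for recovery at that sparsity must reject some nearly optimal matrices.

### 3.3. Consequence for Eν-SVC

Combining Theorem 4 with Lemma 2, we obtain the following theorem.

**Theorem 6** *Assume Hypothesis 1, and fix ν, $\varepsilon\in(0,1/4)$ and $C>0$. No randomized polynomial-time algorithm for Eν-SVC has approximation ratio $C(m-n)^{1/4-\varepsilon}$ on all data with equal class means. This holds even if $I\preceq X^\top X/m\preceq2I$.*

The last condition means that all directions have comparable variance. The difficulty is therefore not caused by poor scaling of the features.

### 3.4. Construction of the Hard Instances

We encode a clique by a bivariate polynomial, and let the coordinates of the null space be its possible restrictions to horizontal and vertical lines. Comparing such restrictions is the idea of the bivariate low-degree test (Arora & Safra, 1998; Polishchuk & Spielman, 1994). Splitting vertices into digits that are checked in parallel is also a known device (Guruswami et al., 2024). The new step is Lemma 9, which applies to arbitrary signed vectors and gives a quadratic gap. That gap was suggested by the bound of Guth and Katz (2015) on intersecting lines, although we do not use their theorem.

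#### 3.4.1. Encoding a Clique

Consider a simple graph on $V$ and an integer $k\ge3$. Put

$$d=\binom k2,\qquad \eta=10^{-5}d^{-3}.$$

Let $N>2/\eta^2$ be a multiple of $d$ with $N^{d^2}\ge|V|$. Let $Q$ be a prime in $[N^{8d},2N^{8d}]$. Write $\mathbb{F}=\mathbb{F}_Q$ and regard $[d]$ as a subset of $\mathbb{F}$.

Let $\mathcal P$ be the set of univariate polynomials over $\mathbb{F}$ of degree less than $d$. A *surface* is a bivariate polynomial over $\mathbb{F}$ of degree less than $d$ in each variable.

Name the vertices by distinct strings of $d$ digits in base $N^d$, and fix an injection of the ordered pairs of digits into $\mathbb{F}$. Identify $[d]$ with the set of pairs $(a,b)$ with $1\le a<b\le k$. Define two subsets of $\mathcal P$.

- $h\in\mathcal R$ if $h(1),\dots,h(d)$ are pairs of digits whose first components and second components spell two adjacent vertices.
- $h\in\mathcal C$ if there are digits $u_1,\dots,u_k$ such that $h(c)=(u_a,u_b)$ for each $c=(a,b)\in[d]$.

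A surface $F$ is *admissible* if $F(c,\cdot)\in\mathcal R$ and $F(\cdot,c)\in\mathcal C$ for all $c\in[d]$.

**Lemma 7** *An admissible surface exists if and only if the graph has a clique of size $k$.*

#### 3.4.2. The Incidence Matrix

Fix $c_1,\dots,c_N\in[d]$ so that each value occurs $N/d$ times. Choose $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ independently and uniformly from $\mathbb{F}$.

A *row atom* in block $i\in[N]$ is a triple $(i,g,h)$ with $g\in\mathcal P$ and $h\in\mathcal R$. It *lies on* a surface $F$ if $g=F(\alpha_i,\cdot)$ and $h=F(c_i,\cdot)$. For $j\in[N]$, its *trace at $j$* is

$$\big(i,\ j,\ g(\beta_j),\ h(\beta_j),\ g(c_j)\big).$$

A *column atom* in block $j\in[N]$ is a triple $(j,g',h')$ with $g'\in\mathcal P$ and $h'\in\mathcal C$. It *lies on* $F$ if $g'=F(\cdot,\beta_j)$ and $h'=F(\cdot,c_j)$. For $i\in[N]$, its *trace at $i$* is

$$\big(i,\ j,\ g'(\alpha_i),\ g'(c_i),\ h'(\alpha_i)\big).$$

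Row atoms and column atoms are regarded as different objects. A row atom *meets* a column atom if they have a common trace. This happens in particular when both lie on the same surface $F$, in which case the common trace is

$$\big(i,\ j,\ F(\alpha_i,\beta_j),\ F(c_i,\beta_j),\ F(\alpha_i,c_j)\big).$$

Let $H$ be the $0/1$ matrix with rows indexed by $[N]^2\times\mathbb{F}^3$ and one column for each atom. That column has ones at the $N$ traces of the atom.

If $F$ is admissible, exactly one atom in each of the $2N$ blocks lies on $F$. Give these row atoms the value $1$, these column atoms the value $-1$, and all other atoms the value $0$. The resulting vector $z_F$ has $2N$ non-zero entries, and

$$Hz_F=0,\qquad \mathbf 1^\top z_F=0. \tag{3}$$

#### 3.4.3. The Case without a Clique

Suppose that the $\alpha_i$ are distinct. Given $d$ row atoms $(i_l,g_l,h_l)$ in distinct blocks, there is a unique surface $F$ with $F(\alpha_{i_l},\cdot)=g_l$ for all $l$. We call it their *interpolant*.

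With a set $S$ of row atoms we associate the following polynomials:

- $g-\tilde g$ and $h-\tilde h$, for any two atoms $(i,g,h),(i,\tilde g,\tilde h)\in S$;
- $g-F(\alpha_i,\cdot)$ and $h-F(c_i,\cdot)$, for any $(i,g,h)\in S$ and any interpolant $F$ of $d$ atoms of $S$.

An index $j$ is *exceptional for $S$* if $\beta_j$ is a root of a non-zero polynomial in this list. Exceptional indices for a set of column atoms are defined by exchanging the two variables and the roles of α and β.

We call the points *generic* if the $\alpha_i$ are distinct, the $\beta_j$ are distinct, and every set $S$ of row atoms, or of column atoms, has at most $6d|S|$ exceptional indices.

**Lemma 8** *The points are generic with probability at least $0.99$.*

**Lemma 9** *Suppose that the points are generic and that no surface is admissible. Then every real vector $z$ with $\|z\|_1\le\eta N\|z\|_2$ satisfies*

$$\|Hz\|_2\ge\frac{\sqrt N}{8d}\,\|z\|_2 .$$

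A unit vector covered by Lemma 9 may have on the order of $N^2$ significant entries, while genericity is informative only for sets of fewer than $N$ atoms. We bridge this difference by keeping each atom $p$ with probability about $|z_p|$, in the spirit of Maurey's empirical method (Pisier, 1981). The sample has expected size at most $\eta N$, yet it detects the quadratic quantities that determine $\|Hz\|_2$.

Theorem 4 then follows by compressing $H$ to $O(N^2\log N)$ rows with a random sign matrix.

## 4. Matching Optimization Algorithm

In this section, we show that the exponent in Theorem 6 is attained.

### 4.1. Choice of Initial Directions

The local searches of Perez-Cruz et al. (2003) and Takeda and Sugiyama (2008) replace the norm constraint in (1) by a linear one. A step from a direction $u\ne0$ solves the linear program

$$\min_{w,b}\ \phi(w,b)\quad\text{s.t.}\quad\langle u,w\rangle=1. \tag{4}$$

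We show that a single step suffices if it is tried from $m$ suitable directions. They come from a projection onto the range of $X$ with small $\ell_1$ operator norm. The existence of such a projection is classical (Garling & Gordon, 1971), and we compute one by the design iteration of Wynn (1970). Hopkins and Tiegel (2026) obtain polynomially improved approximation ratios for the related $2\to q$ norm.

**Algorithm 10 (Eν-SVC for equal class means)**

**Step 1:** Put $r=m-n$. Compute $A\in\mathbb{Q}^{r\times m}$ with $\ker A=\operatorname{range}X$, and let $a_1,\dots,a_m$ be its columns. Set $\pi_i=1$ for all $i$.

**Step 2:** Put $W=\sum_i\pi_i$ and $K=\sum_i\pi_ia_ia_i^\top$. If $a_i^\top K^{-1}a_i>2r/W$ for some $i$, increase that $\pi_i$ by one and repeat Step 2.

**Step 3:** Put $P=I-\operatorname{diag}(\pi)A^\top K^{-1}A$. Let $u_i$ be the vector for which $Xu_i$ is the $i$-th column of $P$.

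**Step 4:** Solve (4) for each non-zero $u_i$. Output the solution with the smallest value of $\phi(w,b)/\|w\|_2$.

### 4.2. Global Guarantee

**Theorem 11** *On data with equal class means, Algorithm 10 runs in deterministic polynomial time and has approximation ratio*

$$\frac{4\,(m-n)^{1/4}}{\nu(1-\nu)} .$$

Further local search steps cannot increase the objective, so they preserve this guarantee. Under Hypothesis 1, Theorem 6 shows that no other initialization, and no polynomial-time use of cutting planes, achieves a smaller exponent.

## 5. Conclusions

Under Hypothesis 1, we located the polynomial-time threshold of the null space problem at $s=\Theta(\lambda)$. This gives the square-root barrier for verifying sparse recovery. Together with Algorithm 10, it also shows that the best approximation exponent in $m-n$ is $1/4$ for Eν-SVC with fixed ν and equal class means.

Our hard matrices have many more columns than rows: $M$ is polynomial in $r$ for each $k$, but the degree grows with $k$. We therefore do not determine the best ratio for equal class means as a function of $n$ alone. We also do not prove NP-hardness, hardness for Gaussian matrices, or the restricted isometry property for our spread instances. Whether the barrier holds in the worst case with $M=O(r)$ is a natural next question.

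## A. Proof of Lemma 2

Since $\sum_iy_i=0$ and $\sum_iy_ix_i=0$, we have $\sum_if_i=0$. The positive entries of $f$ therefore sum to $\|f\|_1/2$. By (2), $\phi(w,b)\le\|f\|_1/(2\nu m)$, and setting $b=0$ gives the upper bound.

Let $p$ be the fraction of indices with $f_i>0$, and put

$$q_i=\frac{1+(1-\nu)(\mathbf 1_{\{f_i>0\}}-p)}{m}.$$

These weights sum to one and lie in $[0,(2-\nu)/m]$. As $2-\nu\le1/\nu$, they are feasible in (2). Hence $\phi(w,b)\ge(1-\nu)\|f\|_1/(2m)$.

Finally, $\|f\|_1=\|Xw+b\mathbf 1\|_1$, and the entries of $Xw+b\mathbf 1$ sum to $mb$. Thus $\|Xw\|_1\le\|f\|_1+m|b|\le2\|f\|_1$. ∎

## B. Proof of Lemma 3

Since $s<\lambda^2$, we have $t\le s$. Let θ be the maximum of $\sum_{i\in I}|z_i|$ over all $|I|\le t$ and all $z\in\ker A$ with $\|z\|_1\le1$. Enumerating indices and signs computes θ by at most $(2M)^t$ linear programs.

In the sparse case, $\theta\ge t/s$. In the spread case, $\theta\le\sqrt t/\lambda$, which is less than $t/s$ because $t>s^2/\lambda^2$. ∎

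## C. Proof of Lemma 7

Let $v_1,\dots,v_k$ form a clique. For $c=(a,b)$ and $t\in[d]$, let $F(c,t)$ be the pair of $t$-th digits of $v_a$ and $v_b$. These values on $[d]^2$ extend to a surface, and that surface is admissible.

Conversely, let $F$ be admissible. For each $t$, the condition $F(\cdot,t)\in\mathcal C$ supplies digits $u_{1,t},\dots,u_{k,t}$. Put $v_a=(u_{a,1},\dots,u_{a,d})$. For $c=(a,b)$, the condition $F(c,\cdot)\in\mathcal R$ says that $v_a$ and $v_b$ are adjacent vertices. ∎

## D. Proof of Lemma 8

The probability that two of the $\alpha_i$ or two of the $\beta_j$ coincide is at most $N^2/Q$.

Fix distinct $\alpha_1,\dots,\alpha_N$ and a set $S$ of $\ell$ row atoms. The required bound is trivial if $\ell=0$ or $\ell>N$, so let $1\le\ell\le N$. The list associated with $S$ contains at most $2\ell^2+2\ell^{d+1}\le4N^{d+1}$ polynomials of degree less than $d$, and it does not depend on the $\beta_j$.

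The indices $j$ are therefore exceptional independently, each with probability at most $4dN^{d+1}/Q$. Since $4dN^{d+2}\le N^{4d}\le\sqrt Q$, the probability that at least $6d\ell$ indices are exceptional is at most

$$\big(4dN^{d+2}/Q\big)^{6d\ell}\le Q^{-3d\ell}.$$

The set of row atoms does not depend on the points, and the number of choices of $S$ is at most $(NQ^{2d})^\ell\le Q^{(2d+1)\ell}$. By a union bound, some set of row atoms violates the requirement with probability at most $\sum_{\ell\ge1}Q^{-\ell}=1/(Q-1)$.

The same argument applies to column atoms. The total failure probability is at most $N^2/Q+2/(Q-1)<0.01$. ∎

## E. Proof of Lemma 9

Let $z\neq0$. The proof uses only the two stated assumptions, which are symmetric in rows and columns. We may therefore scale $z$ and assume that its part on row atoms has Euclidean norm $1$, while its part on column atoms has norm at most $1$. Then

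$$\|z\|_2^2\le2,\qquad L:=\|z\|_1\le\sqrt2\,\eta N\le\frac{N}{20000\,d^3}. \tag{5}$$

We write $p$ for row atoms and $q$ for column atoms. Put $a_p=|z_p|$, $a_q=|z_q|$, and $a(B)=\sum_{p\in B}a_p$.

A *sample* is a random set that contains each row atom $p$ independently with probability $1-e^{-a_p}$. Its expected size is at most $L$, and it misses a set $B$ with probability $e^{-a(B)}$.

Write the part of $Hz$ whose second index is $j$ as $R_j+C_j$, where $R_j$ is contributed by row atoms and $C_j$ by column atoms. Then

$$\|Hz\|_2^2=\sum_j\|R_j+C_j\|_2^2 .$$

We show that $\|R_j\|_2$ is close to $1$ for most $j$, and that the $C_j$ cannot cancel these vectors.

**Step 1: There is little cancellation within most $R_j$.** For fixed $j$, partition the row atoms into *cells* according to their trace at $j$. Each cell lies within one block. Put

$$\kappa(B)=a(B)^2-\sum_{p\in B}a_p^2,\qquad \kappa_j=\sum_{\text{cells }B}\kappa(B).$$

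Since $\|R_j\|_2^2=\sum_B(\sum_{p\in B}z_p)^2$, we have

$$\big|\,\|R_j\|_2^2-1\,\big|\le\kappa_j. \tag{6}$$

Let $\delta=1/(8d)$, and call $j$ *good* if $\kappa_j\le\delta$.

A sample contains at least two atoms of a cell $B$ with probability

$$e^{-a(B)}\Big(e^{a(B)}-1-\sum_{p\in B}(e^{a_p}-1)\Big)
=e^{-a(B)}\sum_{l\ge2}\frac{a(B)^l-\sum_{p\in B}a_p^l}{l!}
\ \ge\ \frac{e^{-a(B)}}2\,\kappa(B).$$

If $a(B)\le3$, this is at least $\kappa(B)/41$. If $a(B)>3$, then $B$ splits into two parts of mass at least $1$, because every $a_p\le1$. The probability is then at least $(1-e^{-1})^2>1/3$.

Distinct cells are sampled independently. Hence, if $j$ is not good, some cell contains two sampled atoms with probability at least

$$\min\{1/3,\ 1-e^{-\delta/41}\}\ge\delta/50 .$$

For two distinct atoms $(i,g,h)$ and $(i,\tilde g,\tilde h)$ in one cell, both $g-\tilde g$ and $h-\tilde h$ vanish at $\beta_j$, and at least one of them is non-zero. So $j$ is exceptional for any sample containing both.

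By genericity, a sample has at most $6dL$ exceptional indices in expectation. Consequently,

$$\#\{j\text{ not good}\}\le300\,dL/\delta=2400\,d^2L. \tag{7}$$

**Step 2: Assigning surfaces to column atoms.** Let $q$ be a column atom in a good block $j$, and let $\Gamma(q)$ be the set of row atoms that meet $q$. In each row block, $\Gamma(q)$ is either empty or a single cell.

Every cell for $j$ satisfies $a(B)^2\le1+\delta$. Hence $a(B)\le3/2$, and so $1-e^{-a(B)}\ge a(B)/2$.

Call $q$ *anchored* by a sample if the sample contains atoms of $\Gamma(q)$ in at least $d$ distinct blocks. The number of such blocks is a sum of independent Bernoulli variables with mean at least $a(\Gamma(q))/2$. If $a(\Gamma(q))\ge4d$, Chebyshev's inequality bounds the probability that $q$ is not anchored by $8/a(\Gamma(q))$. In all cases, therefore,

$$a(\Gamma(q))\,\Pr[q\text{ is not anchored}]\le4d .$$

Multiply by $a_q$ and sum over column atoms in good blocks. Applying Markov's inequality to this sum and to the sample size, we find one outcome $S_1$ such that

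$$|S_1|\le3L,\qquad\sum_{\substack{q\text{ in a good block}\\ q\text{ not anchored}}}a_q\,a(\Gamma(q))\le12\,dL. \tag{8}$$

Fix this $S_1$. For each anchored $q=(j,g',h')$, choose $d$ atoms $(i_l,g_l,h_l)\in S_1\cap\Gamma(q)$ in distinct blocks, and let $F_q$ be their interpolant. Equality of traces gives

$$g'(\alpha_{i_l})=g_l(\beta_j)=F_q(\alpha_{i_l},\beta_j),\qquad h'(\alpha_{i_l})=g_l(c_j)=F_q(\alpha_{i_l},c_j).$$

Polynomials of degree less than $d$ are determined by $d$ values. Thus $q$ lies on $F_q$.

**Step 3: The assigned surfaces account for almost all meetings.** For an anchored $q$, let $\Gamma'(q)$ be the set of atoms in $\Gamma(q)$ that do not lie on $F_q$. Call a good index $j$ *spoiled* if some anchored $q$ in block $j$ has $a(\Gamma'(q))\ge1$.

Take such a $q=(j,g',h')$ and a new sample $S_2$. With probability at least $1-e^{-1}>1/2$, this sample contains some $(i,g,h)\in\Gamma'(q)$. Since that atom meets $q$, and $q$ lies on $F_q$,

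$$g(\beta_j)=g'(\alpha_i)=F_q(\alpha_i,\beta_j),\qquad h(\beta_j)=g'(c_i)=F_q(c_i,\beta_j).$$

Hence $g-F_q(\alpha_i,\cdot)$ and $h-F_q(c_i,\cdot)$ both vanish at $\beta_j$. At least one of them is non-zero, because the atom does not lie on $F_q$. So $j$ is exceptional for $S_1\cup S_2$.

The expected number of exceptional indices for $S_1\cup S_2$ is at most $6d\cdot4L$. Therefore

$$\#\{j\text{ spoiled}\}\le48\,dL. \tag{9}$$

**Step 4: Bounding the cancellation by column atoms.** Let $J$ be the set of good indices that are not spoiled. For a surface $F$, define:

- $\mathbf 1_F$, the indicator vector of the row atoms lying on $F$;
- $N_F$ and $N'_F$, the numbers of row atoms and column atoms lying on $F$;
- $E_F$, the set of anchored $q$ in blocks of $J$ with $F_q=F$;
- $\mu_F=\sum_{q\in E_F}a_q$.

We have $\langle R_j,C_j\rangle=\sum_{q\text{ in block }j}z_q\sum_{p\in\Gamma(q)}z_p$. We bound the unanchored atoms by (8), and use $a(\Gamma'(q))<1$ for the anchored ones. Since $\sum_pa_p^2=1$, the Cauchy–Schwarz inequality gives

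$$\sum_{j\in J}|\langle R_j,C_j\rangle|\le12\,dL+L+\Big\|\sum_F\mu_F\mathbf 1_F\Big\|_2. \tag{10}$$

At most one atom in each block lies on a given surface, so $N_F,N'_F\le N$. Since $F$ is not admissible, there is a $c$ with $F(c,\cdot)\notin\mathcal R$ or $F(\cdot,c)\notin\mathcal C$. Then $N/d$ blocks on one side contain no atom lying on $F$, and so

$$N_FN'_F\le(1-1/d)N^2 .$$

All atoms of $E_F$ lie on $F$, which gives $\mu_F^2\le N'_F\sum_{q\in E_F}a_q^2$. The sets $E_F$ are disjoint and $\sum_qa_q^2\le1$. Moreover, two distinct surfaces share fewer than $d$ row atoms, by uniqueness of the interpolant. It follows that

$$\Big\|\sum_F\mu_F\mathbf 1_F\Big\|_2^2\le\sum_F\mu_F^2N_F+d\Big(\sum_F\mu_F\Big)^2\le\Big(1-\frac1d\Big)N^2+dL^2 .$$

Substituting into (10), we obtain

$$\sum_{j\in J}|\langle R_j,C_j\rangle|\le\Big(1-\frac1{2d}\Big)N+14\,dL. \tag{11}$$

**Step 5: Conclusion.** By (6), (7) and (9),

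$$\Big(1-\frac1{8d}\Big)N-2400\,d^2L-48\,dL\ \le\ \sum_{j\in J}\|R_j\|_2^2\ \le\ 2N .$$

Together with (11) and (5), this gives

$$\sum_{j\in J}\langle R_j,R_j+C_j\rangle\ge\frac{3N}{8d}-2500\,d^2L\ge\frac N{4d}.$$

The left side is at most $\sqrt{2N}\,\|Hz\|_2$. Hence

$$\|Hz\|_2^2\ge\frac N{32d^2}\ge\frac N{64d^2}\|z\|_2^2. \qquad∎$$

## F. Proof of Theorem 4

We use the matrix deviation inequality of Liaw et al. (2017) in the following form. There is an absolute constant $C_0$ such that, if $G$ has $r_0$ rows and independent uniform $\pm1$ entries, then for every bounded set $T$,

$$\mathbb E\sup_{v\in T}\Big|\,\|Gv\|_2-\sqrt{r_0}\,\|v\|_2\Big|\le C_0\,\mathbb E\sup_{v\in T}|\langle\zeta,v\rangle|, \tag{12}$$

where ζ is a standard Gaussian vector. We take $C_0$ to be an integer with $C_0\ge2$.

**The reduction.** Given a graph and $k\ge3$, compute an integer $N_0>2/\eta^2$ with $\omega(N_0)\ge C_0/\eta$. This number depends only on $k$. Construct $H$ as in Section 3.4 with

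$$N=d\max\{N_0,\lceil|V|^{1/d^2}\rceil\}.$$

Draw $G$ with $r_0=C_0^2N^2\lceil\log N\rceil$ rows. Let $A$ consist of a row of ones followed by $GH$, and set

$$r=r_0+1,\qquad s=2N,\qquad\lambda=\eta N .$$

The matrix $H$ has $M\le2NQ^{2d}\le N^{17d^2}$ columns and $N^2Q^3\le N^{17d^2}$ rows. Since $N\le2dN_0|V|^{1/d^2}$, the construction takes time $N^{O(d^2)}\le f(k)|V|^{O(1)}$ for a computable $f$.

**The parameters.** We have $s<\lambda^2$ because $N>2/\eta^2$, and $s\le\sqrt r$ because $r\ge4N^2$. Also $\omega(r)\ge C_0/\eta\ge9d^2$ and $r/\log r\le C_0^2N^2$. Therefore

$$s=\frac2\eta\lambda\le\omega(r)\lambda,\qquad
\sqrt{\frac r{\log r}}\le\frac{C_0}\eta\lambda\le\omega(r)\lambda,\qquad
M\le r^{9d^2}\le r^{\omega(r)}.$$

**If there is a clique.** By Lemma 7 and (3), $Az_F=0$ for an admissible $F$. So the sparse case holds for every outcome of the random choices.

**If there is no clique.** Fix generic points, and let

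$$T=\{Hz:\ \|z\|_2=1,\ \|z\|_1\le\eta N\}.$$

By Lemmas 7 and 9, every $v\in T$ has $\|v\|_2\ge\sqrt N/(8d)$. Each column of $H$ has norm $\sqrt N$, so the usual bound on a maximum of Gaussian variables gives

$$\mathbb E\sup_{v\in T}|\langle\zeta,v\rangle|\le\eta N\sqrt N\sqrt{2\log(2M)}\le6d\eta N^{3/2}\sqrt{\log N}.$$

By (12) and Markov's inequality, with probability at least $0.9$ all $v\in T$ satisfy

$$\|Gv\|_2\ge C_0N^{3/2}\sqrt{\log N}\,\Big(\frac1{8d}-60\,d\eta\Big)>0 .$$

On this event, no unit vector with $\|z\|_1\le\lambda$ lies in $\ker A$. Taking Lemma 8 into account, the spread case holds with probability at least $0.89$.

A randomized polynomial-time algorithm for these instances, repeated until its error is at most $0.01$, would thus decide $k$-Clique with bounded error in time $f(k)^{O(1)}|V|^{O(1)}$. This contradicts Hypothesis 1. ∎

## G. Proof of Corollary 5

Apply the reduction of Appendix F with $\omega(r)=\max\{1,\lfloor\sqrt{\log r}\rfloor\}$. Increasing $N_0$ makes $r$ exceed any fixed bound, and we have $\lambda\ge\sqrt r/\log r$.

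In the sparse case, the matrix is of the second kind, because $s\le\sqrt r$.

In the spread case, let $x$ have support $I$ with $|I|<r/(4\log^2r)\le\lambda^2/4$. Every non-zero $z\in\ker A$ satisfies $\|z_I\|_1\le\sqrt{|I|}\,\|z\|_2<\|z\|_1/2$. Hence

$$\|x+z\|_1\ge\|x\|_1-\|z_I\|_1+\|z_{I^c}\|_1>\|x\|_1,$$

and $A$ recovers $x$. ∎

## H. Proof of Theorem 6

Take an instance $(A,s,\lambda)$ as in Appendix G. If $\ker A=\{0\}$, the spread case holds and nothing more is needed.

Otherwise put $m=2M$. By Gram–Schmidt orthogonalization and rational rescaling, compute a rational matrix $Z$ whose columns form an orthogonal basis of $\ker A$ with squared norms in $[m,2m]$. Let

$$X=\begin{pmatrix}Z&0\\0&Z\end{pmatrix},$$

and label the first $M$ rows $+1$ and the others $-1$.

The first row of $A$ consists of ones, so both classes have mean zero. In addition, $I\preceq X^\top X/m\preceq2I$ and $m-n=2\operatorname{rank}A\le2r$.

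In the spread case, both halves of $Xw$ lie in $\ker A$. Every unit $w$ therefore satisfies $\|Xw\|_1\ge\lambda\|Xw\|_2\ge\lambda\sqrt m$. In the sparse case, some unit $w$ satisfies $\|Xw\|_1\le\sqrt s\,\|Xw\|_2\le\sqrt{2sm}$. By Lemma 2,

$$\phi^*\ge\frac{(1-\nu)\lambda}{4\sqrt m}\quad\text{(spread case)},\qquad
\phi^*\le\frac{\sqrt s}{\nu\sqrt{2m}}\quad\text{(sparse case)}.$$

The quotient of these two bounds is at least

$$\frac{\nu(1-\nu)}3\cdot\frac\lambda{\sqrt s}\ \ge\ \frac{\nu(1-\nu)}3\cdot\frac{r^{1/4}}{\log r},$$

which exceeds $C(2r)^{1/4-\varepsilon}$ for large $r$. Evaluating $\phi(w,b)/\|w\|_2$ at the output of an algorithm with the stated ratio would thus distinguish the two cases. As in Appendix F, this contradicts Hypothesis 1. ∎

## I. Proof of Theorem 11

**Running time.** Note that $r\ge1$, since the range of $X$ is orthogonal to $\mathbf 1$. The matrix $A$ has rank $r$, so $K$ is invertible.

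Each update in Step 2 multiplies $\det K$ by more than $1+2r/W$. Since $r\le m\le W$, concavity of the logarithm gives

$$\log(1+2r/W)\ge(\log3)\,r/W\ge r(\log3)\log(1+1/W).$$

Let $K_0$ be the initial matrix. When the total weight is $W$, we therefore have $\det K\ge(W/m)^{r\log3}\det K_0$. On the other hand, $K\preceq WK_0$. Hence $(W/m)^{\log3}\le W$, which implies $W\le m^{12}$.

Step 2 thus has polynomially many rounds, with integer weights of polynomial size. The other steps consist of rational linear algebra and linear programming.

**The projection.** We have $AP=0$, so the $u_i$ are well defined. We also have $Pz=z$ for $z\in\ker A$. By the Cauchy–Schwarz inequality and the stopping rule,

$$\|Xu_i\|_1\le1+\sum_j\pi_j|a_j^\top K^{-1}a_i|\le1+\sqrt{W\,a_i^\top K^{-1}a_i}\le1+\sqrt{2r}=:\Lambda .$$

**The ratio.** Let $\bar w$ minimize $\|Xw\|_1$ on the unit sphere, and put $z=X\bar w$ and $\tau=\|z\|_1>0$. Since $Pz=z$ and $X$ is injective, $\bar w=\sum_iz_iu_i$. Taking the inner product with $\bar w$ shows that some $u=u_i$ satisfies $|\langle u,\bar w\rangle|\ge1/\tau$.

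Both $u/\|u\|_2^2$ and $\bar w/\langle u,\bar w\rangle$ are feasible in (4). By Lemma 2, an optimal solution $(\hat w,\hat b)$ of (4) exists and satisfies

$$0\le\phi(\hat w,\hat b)\le\frac1{2\nu m}\min\Big\{\frac\Lambda{\|u\|_2^2},\ \tau^2\Big\}.$$

The constraint in (4) gives $\|\hat w\|_2\ge1/\|u\|_2$. Therefore

$$\frac{\phi(\hat w,\hat b)}{\|\hat w\|_2}\le\frac1{2\nu m}\min\Big\{\frac\Lambda{\|u\|_2},\ \tau^2\|u\|_2\Big\}\le\frac{\tau\sqrt\Lambda}{2\nu m}.$$

Lemma 2 also gives $\phi^*\ge(1-\nu)\tau/(4m)$. The approximation ratio is thus at most

$$\frac{2\sqrt\Lambda}{\nu(1-\nu)}\le\frac{4\,r^{1/4}}{\nu(1-\nu)}. \qquad∎$$
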